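# Polar Decoders Evaluate Arbitrary Circuits: Worst-Case Limits to Parallelism in Successive-Cancellation Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the decisions of successive-cancellation (SC) decoding can be reached substantially faster than by simplified SC (SSC) decoding. We consider conventional polar codes of length $N$ with a fixed target error probability, designed for any nontrivial binary memoryless symmetric channel. We show that, by choosing its input log-likelihood ratios among four values, the SC decoder can be made to evaluate any Boolean circuit with $N^{0.72}$ gates. If the code is designed for an erasure channel, the number of gates can be $\mathcal L^{1-o(1)}$, where $\mathcal L$ is the fully-parallel SSC latency of the same code. On these inputs, SC decoding returns the unique maximum-likelihood codeword.

Three worst-case lower bounds follow. First, no polynomial-size decoder that is maximum-likelihood whenever SC is has polylogarithmic depth, unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Second, if general circuits admit no polynomial parallel speedup, such a decoder needs depth $N^{0.72}$, and depth $\mathcal L^{1-o(1)}$ for erasure-channel designs. Third, with no complexity assumption, any adaptive network of polynomially many real-valued processing elements that reproduces SC on all inputs needs $N^{1/30}$ steps. The bounds concern worst-case soft inputs, not typical channel noise.

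## I. Introduction

Polar codes [1] achieve the capacity of every binary memoryless symmetric (BMS) channel under SC decoding. At a fixed error probability, their gap to capacity decays roughly as $N^{-1/\mu}$, where the scaling exponent $\mu$ lies between $3.579$ and $4.714$ [2], [3]. For the binary erasure channel (BEC), $\mu\approx3.63$.

The SC decoder takes its decisions one after another, and much work has gone into shortening this chain. The SSC decoder [4] removes the subtrees of rate $0$ and rate $1$ from the decoding tree. Later decoders treat further subtrees in one shot [5] or start subtrees speculatively [6]. The latency of SSC decoding was shown to be sublinear in [7]. Hashemi *et al.* [8] then proved that, with $P$ processing elements (PEs), it is
$$O\Big(N^{1-1/\mu}+\frac NP\log_2\log_2\frac NP\Big).\tag{1}$$

The first term of (1) does not decrease with $P$. However, (1) is an upper bound for one algorithm. It leaves open that another algorithm reaches the same decisions in polylogarithmic time, as happens for carry propagation in adders. Although SC decoding is routinely called inherently serial, we know of no earlier proof of this.

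This paper gives one, in the worst-case sense of complexity theory. Our main result is that the SC decoder of the code studied in [7], [8], with its frozen set unchanged, is a programmable circuit. For a code designed for a BEC, its input log-likelihood ratios (LLRs) can encode any circuit with
$$\mathcal L^{1-o(1)}$$
gates, where $\mathcal L$ is the fully-parallel SSC latency. A polynomial improvement over SSC with polynomial hardware would therefore speed up every computation of that size. For an arbitrary design channel we obtain $N^{0.72}$ gates, against the upper bound $\mathcal L=O(N^{0.79})$ from (1). The same construction gives an unconditional polynomial lower bound for networks of real-valued PEs.

The form of the result follows the P-completeness of circuit evaluation [9] and Condon's strict P-completeness [10], which tracks the exponent of the speedup. Our reductions are nonuniform. The proof uses the partial order and translation symmetry of polar codes [11], [12], randomized routing in the spirit of [13], and an amplification argument in the spirit of [14]. The unconditional bound combines parametric counting [15] with bit extraction [16].

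Section II fixes the notation. Section III states and proves the results, Section IV gives a small example, and Section V concludes. The estimates on synthetic channels are in the Appendix.

## II. Polar Coding Preliminaries

### A. Polar Codes

Fix a BMS channel $W$ with $0<I(W)<1$, and fix $p_e\in(0,1)$. Throughout, $N=2^n$ is sufficiently large. For a binary string $\pi$, let $W^\pi$ be the synthetic channel obtained by applying the worse transform for each $0$ and the better transform for each $1$, from left to right. The Bhattacharyya parameter of a BMS channel $V$ satisfies
$$Z(V)\sqrt{2-Z(V)^2}\le Z(V^0)\le 2Z(V)-Z(V)^2,\qquad Z(V^1)=Z(V)^2.\tag{2}$$

Strings of equal length are ordered lexicographically, and they are also identified with their sets of ones. We write ${\downarrow}a=\{c:c\subseteq a\}$.

**Definition 1 (Polar code [8]):** The information set is $\mathcal A=\{i\in\{0,1\}^n:Z(W^i)<p_e/N\}$. The codewords are the vectors $x_j=\sum_{i\supseteq j}u_i$ over $\mathbb F_2$ with $u_i=0$ for $i\notin\mathcal A$.

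The map $u\mapsto x$ is its own inverse. Changing a $0$ of $\pi$ to a $1$, or moving a $1$ to an earlier zero position, does not increase $Z(W^\pi)$ [11], [12]. In particular, $\mathcal A$ is closed under supersets. Since $V^0$ is degraded with respect to $V$, we also have
$$Z(W^{\rho1\sigma})\le Z(W^{\rho\sigma1})=Z(W^{\rho\sigma})^2\le Z(W^{\rho0\sigma})^2.\tag{3}$$

Call $V$ *moderate* if $1/4\le Z(V)\le3/4$, and let $H(V)=1-I(V)$.

**Definition 2 (Lower bound on scaling exponent):** The number $\mu$ is a lower bound on the scaling exponent if there are $c,\ell_0>0$ such that, for all $\ell\ge\ell_0$ and all moderate $V=W^\pi$,
$$2^{-\ell}\sum_{\sigma\in\{0,1\}^\ell}H(V^\sigma)\big(1-H(V^\sigma)\big)\ge c\,2^{-\ell/\mu}.\tag{4}$$

By [2, Sec. IV], for every BMS channel $V$ and all $\ell$ above an absolute constant, the left side is at least $2^{-\ell/3.579}\varphi(H(V))$. Here $\varphi$ is a fixed polynomial that is positive on $(0,1)$. Hence $\mu=3.579$ is always a lower bound, and it gives $1-1/\mu>0.72$.

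### B. Successive-Cancellation Decoding

The nodes of the decoding tree are the strings $\pi$ of length at most $n$. Node $\pi$ receives LLRs $\alpha$ indexed by $\{0,1\}^{n-|\pi|}$. It sends $f(\alpha_{0y},\alpha_{1y})$ to $\pi0$ and obtains a word $\beta_0$. It then sends $g(\alpha_{1y},\alpha_{0y},\beta_0(y))$ to $\pi1$, obtains $\beta_1$, and returns $(\beta_0+\beta_1,\beta_1)$. Here
$$f(a,b)=2\operatorname{arctanh}\big(\tanh\tfrac a2\tanh\tfrac b2\big),\qquad g(a,b,c)=a+(1-2c)b.$$
A frozen leaf returns $0$, and an information leaf returns its hard decision. A zero LLR at an information leaf is a *tie*.

We will descend $\ell$ levels at once. Write the positions of $\pi$ as $(b,y)$ with $b\in\{0,1\}^\ell$, and call those with a common $y$ a *fiber*. The *columns* $\pi c$, $c\in\{0,1\}^\ell$, are decoded in increasing order and return words $\beta_c$. For $v=(v_c)$, put $x_b(v)=\sum_{c\supseteq b}v_c$. By [1], column $c$ receives at position $y$ the LLR
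$$\ln\frac{S_0}{S_1},\qquad S_e=\sum_{\substack{v:\ v_c=e,\\ v_{c'}=\beta_{c'}(y)\ \forall c'<c}}\exp\Big(-\sum_b\alpha_{by}\,x_b(v)\Big).\tag{5}$$
On fiber $y$, node $\pi$ returns $x(v)$ with $v_c=\beta_c(y)$.

Infinite LLRs are understood as limits. Thus $\alpha_{by}=+\infty$ restricts (5) to $x_b(v)=0$. A maximum-likelihood (ML) codeword minimizes $\sum_j\alpha_jx_j$.

### C. Simplified Successive-Cancellation Decoding

A node is *Rate-0* if all its leaves are frozen, *Rate-1* if none is, and *mixed* otherwise. The SSC decoder expands only mixed nodes, and it agrees with SC when there are no ties. Its fully-parallel latency $\mathcal L$ is twice the number of mixed nodes. By (2), as in [7],
$$Z(W^\pi)\le N^{-3}\Rightarrow\pi\text{ is Rate-1},\qquad Z(W^\pi)\ge1-N^{-3}\Rightarrow\pi\text{ is Rate-0}.\tag{6}$$

**Definition 3:** A decoder *matches SC* if it returns the SC output whenever SC meets no tie and finds the unique ML codeword.

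Examples are SC, SSC and ML decoding, and any decoder that selects the most likely of several candidates, one of which is the SC output.

## III. Latency of Decoders That Match SC Decoding

**Theorem 1 (The SC decoder is a programmable circuit):** Define $m(N)$ in either of the following ways.

- (a) If $W$ is a BEC, $m(N)=\mathcal L\cdot2^{-c\sqrt n\log_2^2n}$, where $c$ is a suitable absolute constant.
- (b) For any $W$, $m(N)=N^\theta$, where $0<\theta<1-1/\mu$ is fixed and $\mu$ is a lower bound on the scaling exponent. The value $\theta=0.72$ is always allowed.

Let $N$ be sufficiently large, and let $\Phi$ be a circuit with inputs $\xi=(\xi_l)$ and at most $m(N)$ two-input NAND gates. Then there is an LLR vector $\alpha(\xi)\in\{0,\pm1,3N\}^N$, each entry of which is a constant or equals some $(-1)^{\xi_l}$, such that for every $\xi$:

1. SC decoding meets no tie, and the value of each gate of $\Phi$ is the decision at a fixed information leaf.
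2. The SC output is the unique ML codeword.

To turn this into a latency bound, we use a nonuniform version of the assumption behind [10].

**Hypothesis H (No general polynomial speedup):** For all $\delta,c>0$ and all large $m$, some Boolean circuit with $m$ gates has no equivalent fan-in-two circuit of size $m^c$ and depth $m^{1-\delta}$.

**Corollary 1:** Suppose that fan-in-two Boolean circuits of size $N^{O(1)}$ and depth $T(N)$ match SC on the inputs $\{0,\pm1,3N\}^N$. If $T(N)$ is polylogarithmic, then $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Under Hypothesis H, $T(N)\ge N^{0.72}$ for large $N$, and $T(N)\ge\mathcal L^{1-o(1)}$ if $W$ is a BEC.

*Proof:* Substituting $\alpha(\xi)$ into the decoder computes $\Phi$ in size $N^{O(1)}$ and depth $T(N)+O(1)$. Apply (b) with $\theta$ slightly above $0.72$, or apply (a). In both cases $N$ is polynomial in $m(N)$; for (a), see Lemma 1. ∎

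The next result needs no hypothesis. A *PE network* starts with the channel LLRs and arbitrary real constants. In each step, it computes at most $P$ new numbers, each by applying $f$, $g(\cdot,\cdot,0)$ or $g(\cdot,\cdot,1)$ to two available numbers. The choice of operations and the final output may be arbitrary functions of the signs of all available numbers. Wiring, control and bit operations are thus free.

**Theorem 2 (Unconditional bound for PE networks):** For large $N$, a PE network with $P\le2^{N^{1/30}}$ that returns the SC output for every real LLR vector needs at least $N^{1/30}$ steps in the worst case.

We make three remarks. First, SSC with $P$ PEs takes at most $\mathcal L+O(N\log_2\log_2N)/P$ steps, by (1) with $P=1$. A decoder that matches SC must read at least $|\mathcal A|$ LLRs. Hence, for BEC designs and under Hypothesis H, the SSC latency is optimal up to a factor $N^{o(1)}$ for every $P$. The comparison is with all decoders that match SC, read $O(P)$ LLRs per step, and implement each step by a polynomial-size circuit of depth $N^{o(1)}$.

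Second, $W$ only determines the frozen set. The hard inputs are soft values, such as a Gaussian channel can produce. Decoding pure erasures is linear algebra and parallelizes well.

Third, Theorem 2 relies on inputs of high precision, whereas Theorem 1 does not.

The proof places each gate at a minimal element of $\mathcal A$, where a repetition code takes a weighted vote. The difficulty is the wiring. A bit passes from one subtree to another only at a common position, while the usable positions vary irregularly between subtrees. We therefore carry each bit up the tree, rewriting its position one block of coordinates at a time until it agrees with that of its destination. Rewriting disturbs neighboring columns. The following structure makes the disturbance harmless.

**Definition 4 (Scaffold):** Let $k\ge\sqrt n$. Split the $n$ coordinates into $D\le\sqrt n$ consecutive *blocks* of length at most $k$, followed by a *tail*. A $(k,h)$-*scaffold* is a set $\mathcal M$ of $\subseteq$-minimal elements $i=(i_1,\dots,i_D,\tau)$ of $\mathcal A$ with the following properties.

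1. All members have the same tail $\tau$, and $\tau$ has at least $h\ge1$ ones.
2. In each block, all members have the same weight.
3. Call a coordinate *free* if the members do not all agree on it. For $i\in\mathcal M$, flipping a free coordinate of block $s$ in the node $i_{\le s}=(i_1,\dots,i_s)$ gives a Rate-1 node if the flip is $0\to1$, and a Rate-0 node if it is $1\to0$.

Three lemmas are needed. The first is proved in the Appendix.

**Lemma 1 (Large scaffolds):**

- (a) If $W$ is a BEC, $k=\lceil\sqrt n\rceil$ and $h=3k+3$, there is a $(k,h)$-scaffold with $|\mathcal M|\ge\mathcal L\,2^{-O(\sqrt n\log^2n)}$.
- (b) For any $W$, $\theta$ as in Theorem 1, $k=2\lceil n^{3/4}\rceil$ and $1\le h\le n/8$, there is a $(k,h)$-scaffold with $|\mathcal M|\ge2^{\theta n-8h-o(n)}$. Moreover, $\mathcal L\ge N^{\theta-o(1)}$.

A *threshold circuit* is an ordered list of gates with wires. Each wire $w$ has a real weight $\lambda_w$ and enters a gate. Either it leaves an earlier gate, whose value we denote by $z(w)$, or it is a *constant wire*, with $z(w)=0$. The value $z_j$ of gate $j$ is $0$ or $1$ according as its *sum*
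$$\sum_{w\text{ entering }j}(-1)^{z(w)}\lambda_w$$
is positive or negative. The *degree* is the largest number of wires meeting at a gate.

We will identify gates with members of $\mathcal M$ and give each wire a *color* $\kappa(w)\subseteq\tau$. For a wire from $i$ to $j$, let $r(w)$ be the first block in which $i$ and $j$ differ. For a constant wire, let $r(w)=0$. For any wire entering $j$, put
$$y_s(w)=(j_{s+1},\dots,j_D,\kappa(w)).$$

**Lemma 2 (Placement):** Let $\mathcal M$ be a $(k,h)$-scaffold. Consider a threshold circuit with $m\ge1$ gates and degree at most $d$, where
$$2^h\ge d\,8^k,\qquad|\mathcal M|\ge m\,d\,8^k(8n)^{\sqrt n}.\tag{7}$$
After some final blocks are merged into one, again called block $D$, gates and colors can be assigned with the following properties.

- (P0) Distinct gates differ in the first $D-1$ blocks, the circuit order is the lexicographic order, and wires meeting at a gate have distinct colors.

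Moreover, for every wire $w$ from $i$ to $j$ and every $s\ge r(w)$:

- (P1) If $s<D$, no gate $j'\ne j$ has $j'_{<s}=i_{<s}$ and $j'_{>s}=j_{>s}$.
- (P2) If $t\ge s$, and a wire $w'\neq w$ leaves a gate $i'$ with $i'_{<s}=i_{<s}$ and $i'_l=j_l$ for $s<l<t$, then $y_t(w')\ne y_t(w)$.

*Proof:* **Regularization.** View $\mathcal M$ as a tree with one level per block. For $s=D,\dots,1$, group the nodes of level $s-1$ by $\lfloor\log_2(\text{number of children})\rfloor$. Keep the group with the most leaves, and trim its nodes to the corresponding power of two, $B_s\le2^k$, of children. Then $\prod_sB_s\ge|\mathcal M|/(2k+2)^D$.

Merge the shortest final run of blocks whose $B_s$ have product at least $d4^k$. The new last block has $d4^k\le B_D<d8^k$, and properties 1–3 of Definition 4 persist. With $C_s=\lceil B_s/2\rceil$, (7) gives $\prod_{s<D}C_s\ge m$.

**The first $D-1$ blocks.** Label the gates, in order, by tuples $(\gamma_1,\dots,\gamma_{D-1})$ with $0\le\gamma_s<C_s$. For each label prefix $(\gamma_1,\dots,\gamma_{s-1})$, draw an independent uniform offset $o\in\{0,\dots,C_s-1\}$. A gate with this prefix takes child number $\gamma_s+o$ at level $s$. This assignment is injective and preserves the order.

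Fix $t<D$, a label prefix of length $t-1$, and a string $y$ on blocks $t+1,\dots,D-1$. Let $Y$ count the wires that leave a gate with this prefix and enter a gate agreeing with $y$. Condition on the offsets of levels up to $t$.

At most $d\prod_{t\le s<D}C_s$ wires leave gates with the prefix. Each target agrees with $y$ with probability at most $\prod_{t<s<D}C_s^{-1}$. Targets that differ in their first $t$ blocks use independent offsets, and among targets sharing these blocks at most one agrees with $y$. So $Y/d$ is a sum of independent $[0,1]$-valued variables with total mean at most $2^k$. Therefore
$$\mathbb P\big(Y\ge\Gamma\big)\le e^{(e-1)2^k-\Gamma/d}\le e^{-2n},\qquad\Gamma:=d(2^{k+1}+2n).$$
There are at most $n2^n$ such counts, so some choice of offsets makes all of them smaller than $\Gamma$.

**The last block and the colors.** If every vertex of a digraph has out-degree at most $\Delta$, every subgraph has a vertex of total degree at most $2\Delta$. The digraph can therefore be properly colored from any lists of size $2\Delta+1$.

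For (P1), it suffices that each gate $j$ differ in block $D$ from at most $dD2^k$ specified gates. Its $B_D\ge d4^k$ choices are enough.

For (P0) and (P2), it suffices that each wire differ in color from at most $2d+D^22^k\Gamma$ specified wires. Indeed, given $s$ and $t$, there are at most $2^k$ possibilities for $i'_{<t}$. For each of them, at most $\Gamma$ wires have a target agreeing with $j$ on blocks $t+1,\dots,D-1$; for $t=D$ there are at most $d$. The $2^h\ge d8^k$ colors are enough. ∎

**Lemma 3 (Simulation):** In the setting of Lemma 2, there are a set $\Omega$ of channel positions and distinct positions $p(w)\in\Omega$, independent of the weights, with the following property. Put the LLR $\lambda_w$ at $p(w)$, $0$ on the rest of $\Omega$, and $+\infty$ outside $\Omega$. If no gate sum vanishes, then:

1. SC returns a word supported on $\Omega$.
2. For each gate $j$, node $j_{\le D}$ receives $(-1)^{z(w)}\lambda_w$ at position $\kappa(w)$ for every wire $w$ entering $j$, and it returns $z_j$ on all of ${\downarrow}\tau$.
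3. The LLR of leaf $j$ is the sum of gate $j$. Information leaves that are not gates have infinite LLRs.

*Proof:* **Step 1: Construction.** Call $i_{\le s}$, for a gate $i$, a *used node of level $s$*. For each used node $\pi$ we define a set $\Omega_\pi$ of its positions, some of which are *marked* by wires. At level $D$, let $\Omega_\pi={\downarrow}\tau$, and let each wire $w$ entering the gate mark $\kappa(w)$.

Let $\pi$ have level $s-1$, and descend through block $s$. Let $X$ be the set of columns $a$ for which $\pi a$ is used, and let $X_y=\{a\in X:y\in\Omega_{\pi a}\}$. The set $X$ is an antichain, since its members have equal weight. Define $Q_y=\{b:(b,y)\in\Omega_\pi\}$ as follows.

- *Shift fiber:* $y=y_s(w)$ for a wire from $i$ to $j$ with $i_{<s}=\pi$ and $r(w)<s$. Then $Q_y=\{b:b\setminus i_s=j_s\setminus i_s\}$, with no mark.
- *Link fiber:* the same, but with $r(w)=s$. Then $Q_y={\downarrow}i_s\cup{\downarrow}j_s$, and $w$ marks $b=0$.
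- *Plain fiber:* any other $y$. Then $Q_y=\bigcup_{a\in X_y}{\downarrow}a$, and $(a,y)$ inherits any mark that $y$ has in $\pi a$.

By (P2) with $t=s$, a shift or link fiber belongs to only one wire.

**Step 2: Wires do not interfere.** Let $w$ enter $j$. We establish three facts.

*(i) For $t>r(w)$, the fiber $y_t(w)$ of $j_{<t}$ is plain.* Otherwise it belongs to a wire $w'$ from $i'$ to $j'$ with $i'_{<t}=j_{<t}$, $j'_{>t}=j_{>t}$ and $\kappa(w')=\kappa(w)$. Here $w'\ne w$ because $t>r(w)$. If $t=D$, then $i'=j$. If $t<D$, then (P1) for $w'$ gives $j'=j$. Both contradict (P0). Consequently, $w$ marks $y_t(w)$ in $j_{\le t}$ for all $t\ge r(w)$.

Now suppose that $w$ leaves a gate $i$. Let $s\ge r(w)$, $\pi=i_{<s}$ and $y=y_s(w)$.

*(ii) The position $y$ lies in $\Omega_{\pi i_s}$ and is unmarked.* For $s=D$ this is (P0). For $s<D$, it is the point $j_{s+1}$ of the shift fiber of $w$.

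*(iii) $X_y=\{i_s\}$ if $s>r(w)$, and $X_y=\{i_s,j_s\}$ if $s=r(w)$.* These columns lie in $X_y$ by (i) and (ii). For $s=D$ there is no other used column, so let $s<D$. By induction on the construction, every element of $\Omega_{\pi a}$ has one of two forms:

- it is contained in $(j'_{s+1},\dots,j'_D,\tau)$ for a gate $j'$ below $\pi a$; or
- it equals $(e,b,y_t(w'))$, where $t>s$, the wire $w'$ leaves a gate $i'$ below $\pi a$, $e\subseteq(i'_{s+1},\dots,i'_{t-1})$, and $b$ fills block $t$.

For the element $y$, the inclusions on blocks are equalities, because block weights are constant. In the first form, (P1) gives $j'=j$, so $s=r(w)$ and $a=j_s$. In the second, (P2) gives $w'=w$, so $a=i_s$. This proves (iii).

By (i)–(iii), each wire entering a gate below $\pi$ marks exactly one position of $\Omega_\pi$, and these positions are distinct. At the root, this defines $\Omega$ and $p(w)$.

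**Step 3: Decoding.** We prove two statements for each used node $\pi$ of level $s$, by induction from $s=D$ to $s=0$.

- (A) Give $\pi$ arbitrary weights at the marks, $0$ on the rest of $\Omega_\pi$, and $+\infty$ elsewhere. Treat wires coming from outside the subtree as constant wires, and assume that no gate sum vanishes. Then conclusions 1–3 hold for the subtree. Also, $\pi$ returns $z_i$ at $y_s(w)$ for each wire $w$ that leaves the subtree from a gate $i$.
- (B) Give a node $\pi'\subsetneq\pi$ the LLR $0$ on $\Omega_\pi$ and $+\infty$ elsewhere. Then all its information leaves have LLR $+\infty$, and it returns zero.

If $Q$ is closed under subsets, then $x(v)$ is supported on $Q$ exactly when $v$ is. At level $D$, apply (5) to the whole tail. Leaves outside ${\downarrow}\tau$ get $+\infty$. Leaves $\pi c$ with $c\subsetneq\tau$ precede the gate and are frozen, because the gate is minimal in $\mathcal A$. At the gate, only $x=0$ and $x=\mathbf 1_{{\downarrow}\tau}$ remain, so its LLR is the sum of the weights. This gives (A). Minimality also freezes every $\pi'c$ with $c\subseteq\tau$, which gives (B).

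Now let $\pi$ have level $s-1$. Call a column *low* if it is a proper subset of a member of $X$. We go through the columns in order and show that low columns return zero. Given this for the earlier columns, (5) evaluates as follows.

*Plain fiber.* The vector $v$ is supported on $Q_y$, and $x_a(v)=v_a$ for $a\in X_y$. A marked column therefore gets its weight, the other columns in $Q_y$ get $0$, and the rest get $+\infty$.

*Link fiber.* Again $v$ is supported on $Q_y$. The summand in (5) depends only on $\sum_{c\in Q_y}v_c$, and $j_s$ is the last column of $Q_y$. So the other columns of $Q_y$ get $0$, and those outside $Q_y$ get $+\infty$. Column $i_s$ returns $z_i$ at $y$ by (A). Hence column $j_s$ gets $(-1)^{z_i}\lambda_w$.

*Shift fiber.* Put $a=i_s$. From $v_c=\sum_{b\supseteq c}x_b$, the word $x$ is supported on $Q_y$ exactly when
$$v_c=v_{c\cap a}\ \text{ if }c\subseteq a\cup j_s,\qquad v_c=0\ \text{ otherwise}.$$
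Columns $c\subseteq a$ get $0$, and the others get $\pm\infty$. The value $-\infty$ requires $\beta_{c\cap a}(y)=1$, and hence $a\subsetneq c\subseteq a\cup j_s$. The coordinates of $j_s\setminus a$ are free, so such a column is Rate-1.

By (iii), in every fiber the columns with finite LLRs are exactly those contained in a member of $X_y$. There are four kinds of column.

1. A used column $a$ receives an input of the form (A). A wire $w$ that comes from an earlier column now has weight $(-1)^{z(w)}\lambda_w$, as required.
2. A column $c\subsetneq a\in X$ that contains all free ones of $a$ lies below no other member of $X$. It receives $0$ on $\Omega_{\pi a}$ and $+\infty$ elsewhere, so (B) applies and it returns zero.
3. Any other low column lacks a free one of some $a\supseteq c$ in $X$. It is Rate-0 and returns zero.
4. Any remaining column either receives only $+\infty$, or is Rate-1 and receives only $\pm\infty$. It returns its hard decisions, and its leaves have infinite LLRs.

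In every fiber, the returned $v$ satisfies the support constraint. In a shift fiber, $v_a=z_i$ and $v_c=0$ for $c\subsetneq a$. So $x$ equals $z_i$ on all of $Q_y$, and in particular at $b=j_s$. This proves (A).

For (B), repeat the computation at $\pi'$ with zero weights. Columns of kinds 1 and 2 fall under (B) for $\pi a$, and columns of kind 3 are Rate-0. All of them return zero, so columns of kind 4 receive only $+\infty$. This completes the induction, and (A) at the root is the lemma. ∎

*Proof of Theorem 1:* **The circuit.** We use weights $\pm1$, where $-1$ negates a wire. A gate with one entering wire is then a copy, and a gate with three is a majority. Replace each NAND gate by fresh copies $\zeta,\zeta'$ of its two arguments and the four gates
$$\operatorname{Maj}(\zeta\oplus a,\ \zeta'\oplus b,\ 1),\qquad a,b\in\{0,1\}.\tag{8}$$
The gate with $a=b=1$ computes the NAND. Arrange the copies of each value in a chain. The first copy of an input $\xi_l$ has a constant wire of weight $(-1)^{\xi_l}$.

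If $\Phi$ has $m_0$ gates, the new circuit has $6m_0$ gates and degree at most $6$, and all its gate sums are odd integers. Lemma 1 with $h=3k+3$ gives a scaffold satisfying (7); in case (b), apply it with a slightly larger $\theta$. Let $\alpha(\xi)$ be the input of Lemma 3, with $3N$ in place of $+\infty$.

**Finite LLRs.** Apply (5) at the root with $\ell=n$. For the infinite input, at each information leaf the larger sum $S$ is at least $e^{-N}$ and the smaller is at most $S/e$. Replacing $+\infty$ by $3N$ adds at most $2^Ne^{-2N}<(1-1/e)S$ to either sum. By induction over the leaves, no decision changes and no tie occurs. This proves the first claim.

**Maximum likelihood.** The cost $\sum_j\alpha_jx_j$ is at most $N$ for words supported on $\Omega$ and at least $2N$ for all other words. So consider a codeword $x$ supported on $\Omega$.

Run SC on the input of Lemma 3 with the auxiliary weights $(-1)^{x_{p(w)}}$. Every LLR is then zero or has the sign indicated by $x$. The maps $f$ and $g$ preserve this property as long as the decisions agree with $x$. There are no ties, so SC returns $x$. Let $z$ be the gate values in this run. Conclusion 2 of Lemma 3 and the agreement of signs give
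$$x_{p(w)}=z(w)\oplus z_j\qquad\text{for every wire }w\text{ entering a gate }j.$$
Thus $z$ determines the auxiliary weights, and hence $x$.

Return to the true weights $\lambda_w=(-1)^{b_w}$. Up to an additive constant, the cost of $x$ is the number of wires with $z_j\ne z(w)\oplus b_w$. Whatever the values of $\zeta$ and $\zeta'$, exactly three of the four gates in (8) have inputs that are not unanimous. So this number is at least $3m_0$, with equality exactly when every gate equals the majority of its inputs. Only the true evaluation has this property, and it corresponds to the SC output. ∎

*Proof of Theorem 2:* Let $m=\lfloor N^{0.07}\rfloor$. Give gate $j\le m$ a constant wire of weight $\zeta\in(-1,1)$ and, for each $l<j$, a wire of weight $-2^{-l}$ from gate $l$. Then
$$(-1)^{z_j}=\operatorname{sign}\Big(\zeta-\sum_{l<j}(-1)^{z_l}2^{-l}\Big),$$
so $2^m$ suitable non-dyadic values of $\zeta$ give all $2^m$ vectors $z$.

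The degree is $m$. Lemma 1(b) with $h=3k+\lceil\log_2m\rceil$ gives $|\mathcal M|\ge N^{0.16-o(1)}$, so (7) holds. Replace $+\infty$ by a constant large enough for these $2^m$ values of $\zeta$. We obtain a line of inputs on which SC has at least $2^m$ different outputs.

Partition $(-1,1)$ into cells, each a point or an interval, on which all signs seen by the network are constant. Initially there are three cells. We have
$$e^{f(a,b)}=\frac{1+e^ae^b}{e^a+e^b},\qquad e^{g(a,b,c)}=e^ae^{\pm b}.$$
So, on a cell, the exponential of a number computed in step $t$ is a rational function of $e^\zeta$ of degree at most $2^t$. It equals $1$ either identically or at no more than $2^t$ points. Step $t$ therefore splits each cell into at most $2^{t+1}P+1$ cells.

The output is constant on each final cell. After $T$ steps we need $3(2^{T+2}P)^T\ge2^m$, which fails if $T$ and $\log_2P$ are both at most $N^{1/30}$. ∎

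## IV. Numerical Example

The bounds are asymptotic, so we illustrate the mechanism by hand. Take $N=8$ and $\mathcal A=\{011,101,110,111\}$. Use the gates $i=011$ and $j=101$, with the last bit as the tail. Give them constant wires of color $0$ and weights $\lambda_0$ and $\lambda_2$, and join them by a wire of color $1$ and weight $\lambda_1$. Fiber $0$ is plain and fiber $1$ is a link, so
$$\alpha=(0,\lambda_1,\lambda_0,0,\lambda_2,0,+\infty,+\infty).$$

The left child of the root receives $(0,0,\lambda_0,0)$ and decides $z_i$ from the sign of $\lambda_0$. The right child then receives $(\lambda_2,(-1)^{z_i}\lambda_1,+\infty,+\infty)$. Leaf $j$ gets $\lambda_2+(-1)^{z_i}\lambda_1$, which is its gate sum.

## V. Summary

The SC decoder of a conventional polar code can evaluate any circuit with $N^{0.72}$ gates, and any circuit with $\mathcal L^{1-o(1)}$ gates if the code is designed for a BEC. It does so on inputs where it finds the ML codeword. Under Hypothesis H, the worst-case latency of SSC for BEC designs is therefore optimal up to a factor $N^{o(1)}$ among polynomial-size decoders that match SC. For real-valued PE networks that reproduce SC, a polynomial lower bound holds unconditionally.

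Two questions remain open. The first is whether Theorem 1(a) holds for every design channel. The second is whether a decoder that only needs a small error probability under random noise can be substantially faster; our bounds do not apply to such decoders.

## Appendix: Proofs

*Every mixed node $\pi$ has a leaf that is minimal in $\mathcal A$.* Take $\pi1^a0\cdots0\in\mathcal A$ with $a$ least. Then $a\ge1$, and deleting the last one gives a frozen leaf. Deleting an earlier one instead gives a leaf that is no better, by the partial order.

*Proof of Lemma 1(b):* Let $E(V)$ be twice the error probability of $V$. We use the standard relations [2], [17]
$$Z^2/2\le E\le Z,\qquad Z^2\le H\le h_2(E/2),\qquad1-E(V^0)=(1-E(V))^2,$$
where $h_2$ is the binary entropy function.

The *steering rule* appends $0$ if $Z\le1/2$ and $1$ otherwise. By (2), it keeps a moderate channel moderate, and from a moderate channel it never appends four zeros in a row. From any $V$ with $0<Z(V)<1$, it reaches a moderate channel after finitely many steps, say $\rho(V)$.

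**Many moderate descendants.** If $Z(V)<1/4$, then $(1-E(V))^{2^{\rho-1}}>3/4$, so $2^\rho\le2/E(V)$. If $Z(V)>3/4$, then similarly $2^\rho\le2/(1-Z(V))$. Since $\theta<1$, we have $H=O(E^\theta)$, and also $1-H\le2(1-Z)$. Hence, for some constant $c'>0$,
$$2^{-\theta\rho(V)}\ge c'H(V)(1-H(V)).$$

By (4), there is a fixed $\ell$ such that every moderate $V=W^\pi$ satisfies
$$\sum_{\sigma\in\{0,1\}^\ell}2^{-\theta(\ell+\rho(V^\sigma))}\ge2.$$
The terms with $\rho>\ell/\theta$ contribute less than $1$. So there is a prefix-free set of strings $\omega$, of length at most $K=\ell+\ell/\theta$, with $V^\omega$ moderate and $\sum_\omega2^{-\theta|\omega|}\ge1$. By induction on $t$, the channel $V$ has at least $2^{\theta(t-K)}$ moderate descendants at depth $t$. The steering rule covers the base cases $t\le K$.

**Buffers.** Choose $q=2^a\in[4\sqrt n,8\sqrt n)$. If $Z(U)\ge1/4$, then
$$E(U^{1^a})\ge Z(U)^qe^{-\sqrt{5q}}.\tag{9}$$
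To see this, note that the left side equals $Z(U)^q\,\mathbb E\,e^{-|S|/2}$, where $S$ is a sum of $q$ independent LLRs under the law $\sqrt{U(y|0)U(y|1)}/Z(U)$. Each has mean zero and second moment at most $(2/Z(U))\max_{x\ge0}x^2e^{-x/2}<20$. Jensen's inequality gives (9).

Let $V$ be moderate, with $z=Z(V)$. Its *buffer* is $\eta=1^a0^b$, where $b$ is least with $Z(V^\eta)\ge1/4$. Then $Z(V^\eta)\le1/2$, so $E(V^\eta)\in[1/32,1/2]$ and $1/32\le2^bE(V^{1^a})\le1$. With (9),
$$z^{-q}/32\le2^b\le z^{-q}e^{\sqrt{5q}}\le2^{3q}.$$
Let $\eta'$ be the buffer of $V^\eta$. Then $V^{\eta\eta'}$ is moderate and $|\eta\eta'|\le49\sqrt n$. We now apply these strings to a different channel $U$.

If $Z(U)\le z^2$, then $E(U^\eta)\le2^bz^{2q}\le(3/4)^qe^{\sqrt{5q}}$. Hence $Z(U^\eta)\le2^{-q/5}$, and
$$Z(U^{\eta\eta'})\le2^{3q-q^2/5}\le N^{-3}.$$

If $Z(U)\ge\sqrt z$, then (9) gives $2^bE(U^{1^a})\ge z^{-q/2}e^{-\sqrt{5q}}/32\ge3n$. Hence
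$$Z(U^\eta)\ge1-N^{-3}.$$

By (3) and (6), flipping any bit that precedes $\eta\eta'$ thus gives a Rate-1 node if the flip is $0\to1$, and a Rate-0 node otherwise.

**Assembly.** Steer $W$ to a moderate channel, and include these $O(1)$ bits in the first block. Form
$$D=\Big\lfloor\frac{n-4h-\sqrt n}{k/2+50\sqrt n}\Big\rfloor$$
blocks. Each consists of any $k/2$ bits that lead to a moderate channel, followed by the two buffers. Start the tail with $4h$ steps of the steering rule, which contain at least $h$ ones. The resulting node is moderate and has at least $\sqrt n$ levels below it, so it is mixed. Finish at its minimal leaf.

This produces at least $2^{\theta(n-4h)-o(n)}$ indices. Their buffers, block weights and tails take at most $n^{O(D)}2^{4h}$ joint values. The indices with the most frequent value form the required scaffold.

Finally, distinct members of a scaffold have distinct mixed nodes $i_{\le D}$. So $\mathcal L\ge|\mathcal M|$, and $h=1$ gives $\mathcal L\ge N^{\theta-o(1)}$. ∎

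*Proof of Lemma 1(a):* Describe a BEC with erasure probability $z$ by its log-odds $\ln\frac z{1-z}$. In this coordinate, the transforms $1$ and $0$ have derivatives $2/(1+z)$ and $2/(2-z)$, both at least $1$. The pair $10$ has derivative
$$\frac4{(1+z)(2-z^2)}\ge\frac43.$$
For any BEC $V$ with $0<z<1$, the log-odds of $V^0$ and $V^1$ differ by $\ln\frac{(2-z)(1+z)}{z(1-z)}>2$.

Let $q=\lceil3\log_2n\rceil$. If $\sigma$ contains $q$ occurrences of $10$, the log-odds of $W^{\pi0\sigma}$ and $W^{\pi1\sigma}$ differ by more than $2(4/3)^q>6\ln N$. By (6),
$$\pi1\sigma\text{ is Rate-1}\quad\text{or}\quad\pi0\sigma\text{ is Rate-0}.\tag{10}$$

Some depth contains at least $\mathcal L/(2n)$ mixed nodes, so $\mathcal A$ has at least that many minimal elements. Discard those with fewer than $h$ ones. There are at most $n^h$ of them, a negligible number because $\mathcal L\ge N^{0.7}$ by part (b).

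For each remaining index, let the tail begin at its $h$-th last one. Keep the indices with the most frequent of the at most $n^h$ tails. Cut the other coordinates into $D\le\sqrt n$ blocks of length at most $k$.

For each index and each block, record the block's weight and its shortest suffix containing $q$ occurrences of $10$. If there is no such suffix, record the whole block. A recorded string has at most $2q+1$ runs, so there are $n^{O(qD)}$ joint records. Let $\mathcal M$ consist of the indices with the most frequent one. It has the claimed size and satisfies properties 1 and 2 of Definition 4.

Each free coordinate is followed, within its block, by $q$ occurrences of $10$. Each node $i_{\le s}$ is mixed, because $i\in\mathcal A$ while deleting a one from its tail gives a frozen leaf. So (10) gives property 3. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

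[2] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] A. Alamdar-Yazdi and F. R. Kschischang, "A simplified successive-cancellation decoder for polar codes," *IEEE Commun. Lett.*, vol. 15, 2011.

[5] G. Sarkis, P. Giard, A. Vardy, C. Thibeault, and W. J. Gross, "Fast polar decoders: Algorithm and implementation," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[6] R. Seah, M. Rübenacke, and W. J. Gross, "Speculative successive cancellation decoding of polar codes," arXiv:2608.02760, 2026.

[7] M. Mondelli, S. A. Hashemi, J. Cioffi, and A. Goldsmith, "Sublinear latency for simplified successive cancellation decoding of polar codes," arXiv:1909.04892, 2019.

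[8] S. A. Hashemi, M. Mondelli, A. Fazeli, A. Vardy, J. Cioffi, and A. Goldsmith, "Parallelism versus latency in simplified successive-cancellation decoding of polar codes," arXiv:2012.13378, 2020.

[9] R. E. Ladner, "The circuit value problem is log space complete for P," *SIGACT News*, vol. 7, 1975.

[10] A. Condon, "A theory of strict P-completeness," *Comput. Complexity*, vol. 4, 1994.

[11] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," in *Proc. IEEE ISIT*, 2016.

[12] C. Schürch, "A partial order for the synthesized channels of a polar code," in *Proc. IEEE ISIT*, 2016.

[13] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. ACM STOC*, 1981.

[14] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[15] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, vol. 28, 1999.

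[16] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, 1998.

[17] E. Arıkan, "Source polarization," in *Proc. IEEE ISIT*, 2010.
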